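# Bayesian Inference for Latent Ising Models in Every Dimension and at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising field observed through noise is the standard example of a latent Markov random field. Its posterior is an Ising model in an external field of both signs, and the phase transition of the prior is often blamed when Markov chain Monte Carlo performs badly. We show that, when the data come from the model, conditioning on them removes the transition. In every dimension $d\ge2$, at every temperature including the critical one, and however weak the signal, the expected posterior influence of a boundary condition decays exponentially. For $d\ge3$ the corresponding statement for independent random fields is false. We deduce that the single site Gibbs sampler on $N$ sites converges from any initial state in $N^{1+o(1)}$ updates, and that the joint posterior of the parameters and the latent field can be sampled in polynomial time. One ingredient, valid on every graph of bounded degree, is that noisy observation weakens boundary influence at least as much as an explicit rise in temperature. Proofs are given in the appendices.

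## 1 INTRODUCTION

### 1.1 Motivation

Recovering a binary image from a noisy copy, under an Ising prior, is the simplest case of the problem studied by Geman and Geman (1984) and Besag (1986). Everitt (2012) considers the fully Bayesian version, in which the interaction strength and the noise level are also unknown. He identifies three obstacles: the intractable normalising constant, simulation of the latent field, and the posterior dependence between field and parameters. He connects the last of these with the phase transition, and addresses all three by combining particle Markov chain Monte Carlo (MCMC) with the exchange algorithm.

His convergence theorem takes the ergodicity rates of the component chains as assumptions. It therefore leaves open whether this posterior can be simulated at a reasonable cost as the image grows, and whether the answer changes at the critical temperature. We settle both questions for data generated by the model. Our main concern is with dimensions three and higher, where disorder alone does not destroy the transition.

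### 1.2 Models

#### 1.2.1 The Latent Ising Model

Let $\mathbb T=(\mathbb Z/n\mathbb Z)^d$ and $N=n^d$. We write $\theta=(\beta,h)$ for the parameters that Everitt (2012) calls $(\theta_x,\theta_y)$. For $x,y\in\{\pm1\}^{\mathbb T}$ the model is
$$
f(x,y|\theta)=\frac{\exp\big(\beta\sum_{u\sim v}x_ux_v\big)}{Z(\beta)}\cdot\frac{\exp\big(h\sum_v x_vy_v\big)}{(2\cosh h)^N}.\tag{1}
$$
Given $X$, the observations $Y_v$ are independent with means $\eta X_v$, where $\eta=\tanh h$. We call $Y$ a *noisy copy* of $X$. The critical inverse temperature on $\mathbb Z^d$ is $\beta_c$. The letters $c,C$ denote positive constants which may depend on $d$ and on the true parameter, and may change from line to line.

#### 1.2.2 Boundary Influence

Let $U$ be a finite set of vertices in a graph, with outer boundary $\partial U$. For $\zeta\in\{\pm1\}^{\partial U}$, define a distribution on $\{\pm1\}^U$ by
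$$
\mu^\zeta_{U,y}(\sigma)\propto\exp\Big(\beta\sum_{\substack{u\sim v\\u,v\in U}}\sigma_u\sigma_v+\beta\sum_{\substack{u\sim v\\u\in U,\,v\in\partial U}}\sigma_u\zeta_v+h\sum_{u\in U}y_u\sigma_u\Big).
$$
Taking $y=0$ gives the prior $\mu^\zeta_U$, whose expectation we write $\langle\cdot\rangle^\zeta_{U,\beta}$. The *influence* of the boundary on $v\in U$ is
$$
I_v(U;y)=\mu^+_{U,y}(\sigma_v=1)-\mu^-_{U,y}(\sigma_v=1).
$$
By the FKG inequality, $\mu^\zeta_{U,y}$ is stochastically increasing in $\zeta$. Hence $I_v(U;y)$ bounds the effect of any change of boundary condition, and it decreases as $U$ grows. Also $I_v(U;-y)=I_v(U;y)$. On the lattice we put $\Lambda_r(v)=\{u:|u-v|_\infty\le r\}$, $\Lambda_r=\Lambda_r(0)$ and $S_r=\Lambda_r\setminus\Lambda_{r-1}$.

### 1.3 Inference

#### 1.3.1 The Gibbs Sampler

In the Gibbs sampler for $p(x|\theta,y)$, each site is redrawn from its full conditional at rate one. A unit of time, or *sweep*, thus costs $N$ updates on average. Using the same clocks and uniform variables for every initial state gives an order-preserving coupling. We say that the sampler has *coalesced* when all these chains agree.

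#### 1.3.2 Earlier Work

Rapid convergence is classical when the interaction is weak or the data are very informative; see Gibbs (2000). Recent work on this posterior, such as Lin, Smith and Zhao (2026), works under strong spatial mixing. The inequality of Ding, Song and Sun (2023) gives that property for all $y$ when $\beta<\beta_c$. There are three reasons why it is hard to go further.

1. **The field has both signs.** The algorithm of Jerrum and Sinclair (1993) then does not apply. On general graphs the problem is #BIS-hard (Goldberg and Jerrum 2007).

2. **Randomness of the field is not enough.** In the plane, an independent Gaussian field forces exponential decay (Ding and Xia 2021; Aizenman, Harel and Peled 2020). For $d\ge3$, long range order survives a weak independent field (Bricmont and Kupiainen 1988). A proof must use the fact that $Y$ comes from (1).

3. **Existing comparisons only preserve mixing.** Rebeschini and van Handel (2015) show that a monotone field which mixes still does so after conditioning on observations. El Alaoui, Eldan, Gheissari and Piana (2023) use a supermartingale property of boundary influence under Gaussian observation. Neither yields exponential decay for $\beta\ge\beta_c$, where the prior lacks it.

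Huang and Xia (2026) use noisy observations of the critical planar model to study its scaling limit. Other measurement schemes can create new critical points (Nahum and Jacobsen 2025). We know of no published decay or mixing theorem for (1) with $\beta\ge\beta_c$ and weak signal in dimension $d\ge3$.

Section 2 states our results on decay of influence. Section 3 applies them to simulation, and section 4 discusses their scope.

## 2 DECAY OF POSTERIOR INFLUENCE

### 2.1 Observation Acts as Heating

**Theorem 1.** *Let $U$ be a finite set of vertices in a graph of maximum degree $\Delta$, and let $\xi$ be any boundary condition. Let $X\sim\mu^\xi_U$ and let $Y$ be a noisy copy of $X$. Then for every $v\in U$,*
$$
\mathbb E\,I_v(U;Y)\le\langle\sigma_v\rangle^+_{U,\beta'},\qquad\text{where}\quad\tanh\beta'=\Big(1-\frac{\tanh^2h}{\Delta\cosh^2(\Delta\beta)}\Big)\tanh\beta .
$$

The right side is the boundary influence with no data at inverse temperature $\beta'$, and $\beta'<\beta$ whenever $\beta,h>0$. A critical prior therefore gives a subcritical posterior. No information about the critical model itself is needed.

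The proof, in appendix A, shows that noisy observation of every spin reduces the influence at least as much as exact observation of a small random fraction of the spins.

### 2.2 All Temperatures

**Theorem 2.** *Let $d\ge2$, $\beta>0$ and $h>0$, and let $Y$ be drawn from (1). There are $c,C>0$ such that, for all $L\ge1$ and $n\ge20L$,*
$$
\mathbb E\,I_0(\Lambda_L;Y)\le Ce^{-cL}.
$$

For $\beta>\beta_c$ a small rise in temperature is of no help, and a hostile boundary condition can reverse the phase of the whole box under the prior. Appendix B treats this case in two steps. First, the data in a thin outer shell force the spins on some layer to agree with the truth, except at a small fraction of sites. Second, the prior alone is stable under such sparse changes to a typical boundary condition.

## 3 APPLICATIONS

### 3.1 Simulating the Latent Field

**Theorem 3.** *Let $d\ge2$, and let $Y$ be drawn from (1) with parameter $\theta_0\in(0,\infty)^2$. There is a constant $C$ such that the following holds with probability tending to one as $n\to\infty$. For every $\theta$ with $|\theta-\theta_0|\le(\log N)^{-d}$, the Gibbs sampler for $p(x|\theta,Y)$ coalesces within*
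$$
T_N=\exp\big\{(\log N)^{1-1/d}(\log\log N)^C\big\}=N^{o(1)}
$$
*sweeps, with probability at least $1-1/N$.*

After $kT_N$ sweeps, the total variation distance from the posterior is thus at most $N^{-k}$, whatever the initial state. Coupling from the past (Propp and Wilson 1996) returns an exact draw in an expected $N^{1+o(1)}$ updates.

For independent fields, El Alaoui et al. (2023) obtain a bound of this form by assuming strong spatial mixing in expectation. The proof in appendix C needs only the weak form of decay in Theorem 2.

### 3.2 Simulating the Parameters

As in Everitt (2012), we give $\theta$ the uniform prior on a square $\Theta=[0,B]^2$. Operations on real numbers are counted at unit cost.

**Theorem 4.** *For each $d\ge2$ and $B>0$ there is a randomised algorithm, with input $y$ and running time polynomial in $N$, that has the following property. If $Y$ is drawn from (1) with any $\theta_0\in(0,B]^2$, then with probability tending to one the law of its output given $Y$ is within $1/N$ of $p(\theta,x|Y)$ in total variation.*

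The algorithm is not told $\theta_0$. It makes no Gaussian approximation, and so applies equally at $\beta_c$. It is described in appendix D.

## 4 DISCUSSION

Theorem 2 also bears on the dependence between $x$ and $\beta$. Let $S(x)=\sum_{u\sim v}x_ux_v$. If an edge $ww'$ lies outside $\Lambda_L(u)\cup\Lambda_L(u')$, monotone coupling gives
$$
|\mathrm{Cov}(X_uX_{u'},X_wX_{w'}\,|\,Y)|\le C\{I_u(\Lambda_L(u);Y)+I_{u'}(\Lambda_L(u');Y)\}.
$$
Summing over pairs of edges, the missing information $\mathbb E\,\mathrm{Var}(S(X)|Y)$ is $O(N)$ at every temperature. At the planar critical point the complete information $\mathrm{Var}\,S(X)$ has order $N\log N$ (Ferdinand and Fisher 1969). So, for known $h$, the fraction of the information about $\beta$ lost to noise tends to zero there.

Our results concern periodic lattices and a correctly specified model, and the constants deteriorate as $h\to0$. They do not conflict with the failure of data augmentation seen by Everitt (2012), which occurred on a small grid with the chain far from the true parameter. The polynomial in Theorem 4 has high degree, and we do not bound the mixing time of data augmentation or particle MCMC over all of $\Theta$. We also leave open whether the exponent $1-1/d$ in Theorem 3 is sharp at low temperature.

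## Appendix A: Comparison With a Hotter Model

We use Theorem 1.1 of Ding, Song and Sun (2023). For a ferromagnetic Ising model on a finite graph, with subscripts denoting external fields, it states that
$$
\langle\sigma_v\rangle_{g+k}-\langle\sigma_v\rangle_{g-k}\le\langle\sigma_v\rangle_{k}-\langle\sigma_v\rangle_{-k}\qquad\text{for all }g\text{ and all }k\ge0.\tag{2}
$$

The first lemma computes the effect of one observation on a possibly incorrect belief $\nu$. The sign of this effect underlies the comparisons cited in section 1.3.2. We also need its size.

**Lemma 1.** *Let $\nu$ be a ferromagnetic Ising measure with arbitrary fields, in which some spins other than $w$ may be frozen. Put $m=\nu(\sigma_w)$ and*
$$
a=\tfrac12\{\nu(\sigma_v|\sigma_w=1)-\nu(\sigma_v|\sigma_w=-1)\}\ge0 .
$$
*Let $X_w$ be a random sign with mean $m_0$. Then*
$$
\mathbb E\,\nu'(\sigma_v)=\nu(\sigma_v)-\kappa\,a\,(m-m_0)
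$$
*in each of the following cases.*

*(i) $\nu'\propto e^{hY_w\sigma_w}\nu$, where $Y_w$ is a noisy copy of $X_w$, and $\kappa=\eta^2(1-m^2)/(1-\eta^2m^2)$.*

*(ii) $\nu'=\nu(\cdot|\sigma_w=X_w)$ with probability $\varepsilon$, independently of $X_w$, and $\nu'=\nu$ otherwise; here $\kappa=\varepsilon$.*

*Proof.* The FKG inequality gives $a\ge0$. Neither update changes the conditional law given $\sigma_w$. So $\nu'(\sigma_v)-\nu(\sigma_v)=a(m'-m)$, where $m'=\nu'(\sigma_w)$, and (ii) follows. In case (i),
$$
m'-m=\frac{\eta Y_w(1-m^2)}{1+\eta Y_wm},\qquad\mathbb P(Y_w=z)=\frac{1+\eta zm}2+\frac{\eta z(m_0-m)}2 .
$$
On summing over $z=\pm1$, the first part of the probability contributes zero and the second contributes $\kappa(m_0-m)$. ∎

*Proof of Theorem 1.* We replace noise by erasure, erasure by deletion of edges, and deletion by heating. Replacing channels one coordinate at a time is a standard device in information theory; see Polyanskiy and Wu (2017).

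*Noise to erasure.* Let $\varepsilon=\eta^2/\cosh^2(\Delta\beta)$. An *erasure observation* at $w$ reveals $X_w$ with probability $\varepsilon$ and otherwise reveals nothing. Consider any scheme with one observation, of either type, at each site. Let $\nu^\pm$ be the posteriors computed under the boundary conditions $\pm$.

Take a site $w$ with a noisy observation, and condition on all the other observations. Let $m^+,m_0,m^-$ be the resulting means of $\sigma_w$ under the boundary conditions $+,\xi,-$. Then $m_0$ is the true conditional mean of $X_w$, and $m^-\le m_0\le m^+$.

No field acts at $w$ yet, so $|m^\pm|\le\tanh(\Delta\beta)$. Hence $\kappa\ge\varepsilon$ in Lemma 1(i) for both $m^+$ and $m^-$. Changing the observation at $w$ to an erasure observation can therefore only increase $\mathbb E\nu^+(\sigma_v)$ and decrease $\mathbb E\nu^-(\sigma_v)$.

We make this change at every site. The revealed set $R$ then contains each site independently with probability $\varepsilon$.

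*Erasure to deletion.* For a set $F$ of edges, let $M(F)$ be the value of $\langle\sigma_v\rangle^+_{U,\beta}$ after deleting $F$. Let $F_R$ be the set of edges meeting $R$. If $v\notin R$, apply (2) on $U\setminus R$, with $g$ the field exerted by the revealed spins and $k$ the field exerted by the plus boundary. This gives
$$
\tfrac12\{\nu^+(\sigma_v)-\nu^-(\sigma_v)\}\le M(F_R).
$$
If $v\in R$, both sides vanish. Hence $\mathbb E I_v(U;Y)\le\mathbb E M(F_R)$.

*Deletion to heating.* Assign each edge meeting $U$ to one of its endpoints in $U$. Let $F$ contain each such edge independently with probability $\varepsilon/\Delta$. Sites own an edge of $F$ independently, each with probability at most $\varepsilon$. We may therefore couple so that $F\subset F_R$, and Griffiths' second inequality gives $M(F_R)\le M(F)$.

Now regard the magnetisation as a function of $t=\tanh J$, where $J\ge0$ is the coupling on one edge and the other couplings are fixed and nonnegative. It has the form $(a_0+a_1t)/(1+a_2t)$. By Griffiths' inequalities $a_2\ge0$ and the function is nondecreasing, so it is concave. Jensen's inequality, applied to one edge at a time, gives $\mathbb EM(F)\le\langle\sigma_v\rangle^+_{U,\beta'}$. ∎

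## Appendix B: Decay at All Temperatures

For $\beta'<\beta_c$ we have $\langle\sigma_0\rangle^+_{\Lambda_L,\beta'}\le Ce^{-cL}$ (Aizenman, Barsky and Fernández 1987; Duminil-Copin, Raoufi and Tassion 2019). Conditioning on $X$ outside $\Lambda_L$ and applying Theorem 1 proves Theorem 2 for $\beta\le\beta_c$. In the rest of this appendix $\beta>\beta_c$, and we may take $L$ large.

### B.1 Screening by the Data

For $\zeta\in\{\pm1\}^{S_r}$ let $g_r(\zeta)=\mu^\zeta_{\Lambda_{r-1}}(\sigma_0=1)$. This quantity involves no data. For $\delta\in(0,1)$ define
$$
\mathrm{osc}_r(\xi)=\max\big\{|g_r(\zeta)-g_r(\xi)|:\ \zeta\text{ differs from }\xi\text{ at no more than }\delta|S_r|\text{ sites}\big\}.
$$

**Lemma 2.** *There is a constant $C_0$ such that, if $J=\lceil C_0/\delta^2\rceil\le L/2$, then*
$$
\mathbb E\,I_0(\Lambda_L;Y)\le2\sum_{r=L-J+1}^L\mathbb E\,\mathrm{osc}_r(X_{S_r})+8Je^{-\alpha},\qquad\alpha=\delta^2\eta^2L^{d-1}/4 .
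$$

*Proof.* Condition on $X$ outside $\Lambda_L$. Let $P$ be the resulting law of $(X,Y)$ in $\Lambda_L$, and let $Q$ be the law under the minus boundary condition. Then $Q/P\ge\exp(-CL^{d-1})$ pointwise. Choose $C_0$ so that this bound is at least $e^{-J\alpha}$. All expectations below are under $P$.

Reveal the data inwards, and let $\mathcal F_r$ be generated by $Y$ on $S_r\cup\dots\cup S_L$, with $\mathcal F_{L+1}$ trivial. Put
$$
\rho_r=\frac{Q(Y_{S_r}|\mathcal F_{r+1})}{P(Y_{S_r}|\mathcal F_{r+1})}.
$$
The product of these ratios over $L-J<r\le L$ is a ratio of marginal probabilities, so it is at least $e^{-J\alpha}$. Some $r$ in this range therefore has $\rho_r\ge e^{-\alpha}$. Let $\tau$ be the largest such $r$. It is a stopping time for the inward exploration.

Let $M_r$ be the event that the spins fit the data badly on $S_r$, in the sense that
$$
\Big|\sum_{u\in S_r}(Y_u-\eta X_u)\Big|>\delta\eta|S_r| .
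$$
Since $|S_r|\ge L^{d-1}$, Hoeffding's inequality given $X$ bounds both $P(M_r|\mathcal F_{r+1})$ and $Q(M_r|\mathcal F_{r+1})$ by $2e^{-2\alpha}$. Thus $P(M_\tau)\le2Je^{-2\alpha}$, and
$$
\mathbb E\,Q(M_\tau|\mathcal F_\tau)\le e^{\alpha}\sum_r\mathbb E\big[\rho_r\,Q(M_r|\mathcal F_r)\big]=e^\alpha\sum_r\mathbb E\,Q(M_r|\mathcal F_{r+1})\le2Je^{-\alpha}.
$$

Given $\mathcal F_\tau$, couple $X$ with a configuration $X'\le X$ having law $Q(X\in\cdot\,|\mathcal F_\tau)$. If neither fits the data badly on $S_\tau$, then $\sum_{S_\tau}(X_u-X'_u)\le2\delta|S_\tau|$. As they are ordered, they then differ at no more than $\delta|S_\tau|$ sites of $S_\tau$. No data from $\Lambda_{\tau-1}$ have been used, so the Markov property gives
$$
P(X_0=1)-\mathbb E\,Q(X_0=1|\mathcal F_\tau)=\mathbb E\big[g_\tau(X_{S_\tau})-g_\tau(X'_{S_\tau})\big]\le\sum_r\mathbb E\,\mathrm{osc}_r(X_{S_r})+4Je^{-\alpha}.
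$$

Now reveal the remaining observations one at a time. At each step Lemma 1(i) applies to the $Q$-posterior with $m\le m_0$. Hence
$$
\mathbb E\,\mu^-_{\Lambda_L,Y}(\sigma_0=1)\ge\mathbb E\,Q(X_0=1|\mathcal F_\tau).
$$
This bounds $P(X_0=1)-\mathbb E\mu^-_{\Lambda_L,Y}(\sigma_0=1)$. The same argument with the order reversed bounds $\mathbb E\mu^+_{\Lambda_L,Y}(\sigma_0=1)-P(X_0=1)$. Add the two bounds and average over the spins outside $\Lambda_L$. ∎

### B.2 Random Cluster Preliminaries

In the Edwards–Sokal coupling, each edge whose endpoints agree is declared open with probability $1-e^{-2\beta}$. We use the following standard facts (Grimmett 2006).

The open edges $\omega$ follow the random cluster (FK) law. Under a spin boundary condition $\zeta$, this is the wired FK law conditioned on there being no open path between boundary sites of opposite spin. Given $\omega$, clusters not touching the boundary carry independent fair signs. Under an FK law, the edges in a box given those outside follow an FK law with some boundary condition. Each edge is closed with conditional probability at least $e^{-2\beta}$.

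A box of radius $K$ is *good* if the restriction of $\omega$ to it has a cluster that touches every face and contains every open path in the box of $\ell_\infty$-diameter at least $K$. We call this its *main cluster*. Otherwise the box is *bad*. For $\beta>\beta_c$, with $\phi$ the infinite volume FK measure, the following hold under every FK boundary condition on $\Lambda_{2K}$.

**(F1)** $\Lambda_K$ is bad with probability at most $Ce^{-cK}$.

**(F2)** The law of the edges in $\Lambda_K$ is within $Ce^{-cK}$ of their law under $\phi$, in total variation.

For $d\ge3$, (F1) is due to Pisztora (1996) and Bodineau (2005); see equation (3.1) of Duminil-Copin, Goswami and Raoufi (2020). Corollary 1.4 of the last paper gives (F2) for free and wired conditions, and monotonicity gives it for all others. For $d=2$ both are standard consequences of duality and subcritical exponential decay.

Fix a large $r$, and put $K=\lceil A\log r\rceil$ and $\ell=\lfloor r/K\rfloor-3$. *Block $i$* is $\Lambda_K(Ki)$, for $i\in\mathbb Z^d$. Write $V_j=\{i:|i|_\infty\le j\}$, and let $b(j)$ be the number of bad blocks in $V_j$.

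Among any $k$ blocks, at least $k/5^d$ have indices congruent modulo 5, and so have disjoint doubled boxes. Choose the constant $A$ large. By (F1) and a union bound over these subsets, for $j\le4\ell$ and any FK boundary condition on $\Lambda_{K(j+2)}$,
$$
\mathbb P\big(b(j)\ge k\big)\le\big(|V_{4\ell}|\,Ce^{-cK}\big)^{\lceil k/5^d\rceil}\le e^{-c_1Kk}\qquad(k>0).\tag{3}
$$

The *colour* of a good block is the spin of its main cluster. Bad blocks have no colour. We need two geometric facts.

**(G1)** If a site $x$ is an endpoint of an open path of diameter at least $K$, then some block containing $x$ is bad or has colour $\sigma_x$.

Indeed, an initial segment of the path has diameter exactly $K$, and any set of diameter $K$ lies in a block.

**(G2)** Nearest neighbour blocks cannot have opposite colours. Moreover, if exactly $u$ blocks of $V_j$ fail to have a given colour, then
$$
\min(u,|V_j|-u)^{(d-1)/d}\le Cb(j).\tag{4}
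$$

The first statement holds because a main cluster crosses the overlap of the two blocks, which has width $K$. So every pair of neighbours of which just one has the given colour includes a bad block. Inequality (4) then follows from the edge isoperimetric inequality in a cube (Bollobás and Leader 1991).

### B.3 Stability of a Phase

Let $\mathbb P^\zeta$ be the Edwards–Sokal law in $\Lambda_{r-1}$ with boundary spins $\zeta$. For $s=\pm1$, let $\mathcal G_s$ be the event that all but at most $\gamma(\ell K^{2-d})^d$ blocks of $V_\ell$ have colour $s$. Put $k=\lfloor\ell/4\rfloor$ and $R=\lfloor Kk/2\rfloor$.

The next lemma shows that a phase of small volume does not reach the centre of the box. Its proof adapts the minimal section method; see Bodineau, Ioffe and Velenik (2000).

**Lemma 3.** *If the constant $\gamma>0$ is small enough, then for all large $r$, all $\zeta$ and both $s$,*
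$$
\big|\langle\sigma_0\rangle^\zeta_{\Lambda_{r-1},\beta}-s\,\phi(0\leftrightarrow S_R)\big|\le3\,\mathbb P^\zeta(\mathcal G_s^c)+Ce^{-cr}.
$$

*Proof.* By symmetry take $s=+1$. Let $u(j)$ be the number of blocks in $V_j$ that are not coloured plus. We bound $b$ by the increments of $u$, deduce that there are few bad blocks near the centre, and then decouple the origin.

*Step 1.* For $2\le j\le\ell-1$, let $\mathcal H_j$ be generated by the edges not contained in $\Lambda_{Kj}$. Let $Z_j$ be the set of sites of $S_{Kj}$ joined to a minus boundary site by an open path of such edges.

Given $\mathcal H_j$, the edges in $\Lambda_{Kj}$ follow an FK law conditioned on not connecting opposite boundary spins. This condition holds if all edges of $\Lambda_{Kj}$ meeting $Z_j$ are closed, so it has probability at least $e^{-4d\beta|Z_j|}$. By (3), outside an event of probability at most $\ell e^{-c_1K\ell/200}\le Ce^{-cr}$,
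$$
b(j-2)<\frac{4d\beta}{c_1K}|Z_j|+\frac{\ell}{200}\qquad\text{for all these }j.
$$
By (G1), each site of $Z_j$ lies in a block of $V_{j+1}\setminus V_{j-2}$ that is not plus. A block contains at most $CK^{d-1}$ sites of $S_{Kj}$. Therefore
$$
b(j)<CK^{d-2}\{u(j+3)-u(j)\}+\ell/200\qquad(0\le j\le\ell-3).\tag{5}
$$
Let $\mathcal A$ be the event that (5) and $\mathcal G_+$ both hold.

*Step 2.* Put $q=\lfloor\ell/2\rfloor$. We claim that $b(q)<\ell/100$ on $\mathcal A$.

Suppose not. For $q\le j\le\ell-3$, the last term of (5) is then at most $b(j)/2$. Also $1\le u(j)\le\gamma\ell^d\le|V_j|/2$. Combining (4) and (5) gives
$$
u(j+3)\ge u(j)+\lambda\,u(j)^{(d-1)/d},\qquad\lambda=cK^{2-d}\le1,
$$
where $c$ does not depend on $\gamma$. For $z\ge1$ we have $(z+2^{-d}\lambda)^d\le z^d+\lambda z^{d-1}$. Hence $u(j+3)^{1/d}\ge u(j)^{1/d}+2^{-d}\lambda$.

Iterating at least $\ell/7$ times gives $u(\ell)\ge(2^{-d}\lambda\ell/7)^d$. This contradicts $\mathcal G_+$ when $\gamma$ is small, and proves the claim.

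*Step 3.* Call $V_j\setminus V_{j-1}$ *layer $j$*. On $\mathcal A$, Step 2 provides
$$
j_1\in[\ell/16,\ \ell/8-1]\qquad\text{and}\qquad j_2\in[\ell/4,\ q-1]
$$
such that, for $j=j_1$ and $j=j_2$, layers $j-1$, $j$ and $j+1$ contain no bad block. Each such triple of layers is connected, so by (G2) it has a single colour.

That colour is plus. To see this, divide $V_j$ into $(2j+1)^{d-1}\ge\ell/8$ segments parallel to the first axis. Every segment meets layer $j$, and fewer than $\ell/100$ contain a bad block. If layer $j$ were minus, at least half of $V_j$ would be minus. This contradicts $\mathcal G_+$ for small $\gamma$.

By (G1), two things now follow on $\mathcal A$. First, $Z_{j_2}=\emptyset$, and hence $Z_k=\emptyset$ because $k\le j_2$. Second, an open path from $0$ to $S_R$ meets $S_{Kj_1}$, so its existence implies $\sigma_0=+1$.

When there is no such path, $\sigma_0$ is a fair sign given $\omega$. Thus
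$$
\big|\langle\sigma_0\rangle^\zeta_{\Lambda_{r-1},\beta}-\mathbb P^\zeta(0\leftrightarrow S_R)\big|\le2\,\mathbb P^\zeta(\mathcal A^c).
$$
The event $\{Z_k=\emptyset\}$ belongs to $\mathcal H_k$. On it, the conditional law of the edges in $\Lambda_{Kk}\supset\Lambda_{2R}$ is an FK law with no further conditioning. By (F2),
$$
\big|\mathbb P^\zeta(0\leftrightarrow S_R)-\phi(0\leftrightarrow S_R)\big|\le\mathbb P^\zeta(\mathcal A^c)+Ce^{-cr}.
$$
Adding the two bounds proves the lemma. ∎

### B.4 Proof of Theorem 2

Let $L/2\le r\le L$, and couple $X$ with an FK configuration on the torus. The blocks indexed by $V_\ell+(3\ell,0,\dots,0)$ lie outside $\Lambda_r$. Let $s$ be their more frequent colour, with ties resolved as plus.

Put $D=c_2(\ell K^{2-d})^{d-1}$, with $c_2$ small in terms of $\gamma$. Suppose that $b(4\ell)<D$. By (4), each colour either occupies or omits at most $CD^{d/(d-1)}$ blocks of $V_{4\ell}$. The two colours cannot both be this rare, so one of them omits at most $\gamma(\ell K^{2-d})^d$ blocks. That colour must be $s$, and $\mathcal G_s$ holds.

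The sign $s$ is determined by the spins outside $\Lambda_{r-1}$ and the edges not meeting $\Lambda_{r-1}$. Given these, the remaining variables have law $\mathbb P^\xi$ with $\xi=X_{S_r}$. So (3) yields
$$
\mathbb E\,\mathbb P^{\xi}(\mathcal G_s^c)\le e^{-c_1KD}\le\exp\big\{-c_3L^{d-1}(\log L)^{-d(d-2)}\big\}.\tag{6}
$$

The event $\mathcal G_s$ involves only spins and edges within $\Lambda_{r-1}$. Changing one boundary spin therefore multiplies its probability by at most $e^{4\beta}$. Applying Lemma 3 to $\xi$ and to each nearby $\zeta$, with the same $s$, gives
$$
\mathrm{osc}_r(\xi)\le3e^{4\beta\delta|S_r|}\,\mathbb P^\xi(\mathcal G_s^c)+Ce^{-cL}.
$$

Take $\delta=c_4(\log L)^{-d(d-2)}$, with $c_4$ so small that $4\beta\delta|S_L|$ is at most half the absolute value of the exponent in (6). When $d=2$, $\delta$ is a constant. When $d\ge3$, $L^{d-1}$ exceeds $L$ by more than any power of $\log L$.

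In both cases, for large $L$, we have $\mathbb E\,\mathrm{osc}_r(X_{S_r})\le Ce^{-cL}$, $\alpha\ge cL$ and $J\le L/2$. Lemma 2 completes the proof. ∎

## Appendix C: Convergence of the Gibbs Sampler

We first show that sites of large influence are jointly rare, that influence is stable under a change of $\theta$, and that the sampler relaxes quickly on small sets.

**Lemma 4.** *Let $n\ge20R$ and $t\in(0,1)$. If $v_1,\dots,v_k$ are at mutual $\ell_\infty$-distance greater than $12R$, then*
$$
\mathbb P\big(I_{v_j}(\Lambda_R(v_j);Y)>t\ \text{ for all }j\big)\le(Ce^{-cR}/t)^k .
$$

*Proof.* For $\beta\le\beta_c$, condition on $X$ outside the $k$ boxes. The events become independent, and Theorem 1 and Markov's inequality apply to each.

For $\beta>\beta_c$, use the Edwards–Sokal coupling. Let $\mathcal A_j$ be the event that all the boxes $\Lambda_R(v_j+Ri)$ with $|i|_\infty\le2$ are good. On $\mathcal A_j$, their main clusters are connected, as in (G2). As in (G1), every other cluster meeting $\Lambda_R(v_j)$ has diameter less than $R$.

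Condition on $\omega$ and on the signs of all clusters of diameter at least $R$. The $k$ events are then independent. Since $I_v(U;-y)=I_v(U;y)$, on $\mathcal A_j$ the conditional probability of the $j$th event does not depend on the sign of the one large cluster. It is a function $q_j$ of the edges in $\Lambda_{3R}(v_j)$ alone.

Set $q_j=1$ off $\mathcal A_j$. The required probability is at most $\mathbb E\prod_jq_j$. Theorem 2 and (F1) give $\mathbb Eq_j\le Ce^{-cR}/t$. By (F2), a bound of the same form holds conditionally on the edges outside $\Lambda_{6R}(v_j)$. These boxes are disjoint, and the result follows. ∎

**Lemma 5.** *Let a superscript denote the parameter used to compute the influence. If $|\theta-\theta_0|\le\beta_0/2$, then for all $U$, $v$ and $y$,*
$$
I^\theta_v(U;y)\le e^{C|U|\,|\theta-\theta_0|}\,I_v^{\theta_0}(U;y).
$$

*Proof.* Draw $\sigma\sim\mu^+_{U,y}$ and $\sigma'\sim\mu^-_{U,y}$ independently, and let $D\subset U$ be the set where they differ. Given $\sigma+\sigma'$, the fields on $D$ cancel, as do the interactions between $D$ and $U\setminus D$. So $\sigma$ on $D$ is a zero field Ising model at inverse temperature $2\beta$, with plus spins on $\partial U$.

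Writing $m_D$ for its magnetisation at $v$, we obtain $I_v(U;y)=\mathbb E[\mathbf 1_{v\in D}\,m_D]$. By the high temperature expansion, $m_D$ is a ratio of polynomials in $\tanh2\beta$ with nonnegative coefficients and degree at most $2d|U|$. Changing the parameter thus multiplies $m_D$, and the probability of each pair $(\sigma,\sigma')$, by at most $e^{C|U||\theta-\theta_0|}$. ∎

The next bound is of a known type (Cesi, Maes and Martinelli 1997; El Alaoui et al. 2023). We include its short proof.

**Lemma 6.** *Let $U\subset\mathbb T$ with $|U|<n$, and let $\theta$ lie in a bounded set. For any $y$, boundary condition and initial state, the Gibbs sampler on $U$ is within $1/N$ of equilibrium after $\exp(C|U|^{1-1/d})\log N$ sweeps.*

*Proof.* Since $|U|<n$, we may regard $U$ as a subset of $\mathbb Z^d$. Let $k=\lceil|U|^{1/d}\rceil$. For some translate of the tiling by cubes of side $k$, at most $d|U|/k$ edges of $U$ join different cubes. List the sites cube by cube, and lexicographically within each cube. Every initial segment of the list is joined to the rest of $U$ by at most $w=C|U|^{1-1/d}$ edges.

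Pass from $\sigma$ to $\sigma'$ by changing spins in this order. Let $z$ be an intermediate state and put $\bar z=\sigma+\sigma'-z$. The equilibrium law $\mu$ satisfies $\mu(\sigma)\mu(\sigma')\le e^{4\beta w}\mu(z)\mu(\bar z)$, because the field terms cancel. A transition out of $z$, together with $\bar z$, determines $(\sigma,\sigma')$.

Flip rates are bounded below, so the canonical path bound gives a relaxation time of at most $C|U|e^{4\beta w}$. Since $\min\mu\ge e^{-C|U|}$, the lemma follows. ∎

*Proof of Theorem 3.* We surround each site by a set of small volume that screens it, and obtain a weak coupling estimate from Lemma 6. We then improve this estimate by the recursion of Martinelli and Olivieri (1994).

*Typical data.* Let $L=\lceil A\log N\rceil$ with $A$ a large constant. By Theorem 2, with probability tending to one,
$$
\max_vI^{\theta_0}_v(\Lambda_L(v);Y)\le N^{-3}.\tag{7}
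$$
Let $R=\lceil(\log\log N)^2\rceil$, $t=(\log N)^{-d-2}$ and $k=\lceil\log N\rceil$. Call $v$ *weak* if $I_v^{\theta_0}(\Lambda_R(v);Y)>t$.

From a connected set of at least $k(24R+1)^d$ sites we can greedily select $k$ sites at mutual distance greater than $12R$, each after the first lying within $12R+1$ of an earlier one. These form a connected set in a graph of degree at most $CR^d$, so there are at most $N(CR^d)^k$ possible selections. By Lemma 4, the probability that some selection consists of weak sites is at most
$$
N(CR^de^{-cR}/t)^k\to0 .
$$

We now fix data satisfying (7) for which every component of weak sites has size at most $CR^d\log N$. We also fix any $\theta$ as in the theorem. By Lemma 5, influences in boxes of radius at most $L$ are at most a constant times their values at $\theta_0$.

*A weak estimate.* If $v$ is not weak, put $U_v=\Lambda_R(v)$. Otherwise let $\mathcal C$ be its weak component and put $U_v=\bigcup_{w\in\mathcal C\cup\partial\mathcal C}\Lambda_R(w)$.

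In the second case, couple $\mu^+_{U_v,Y}$ and $\mu^-_{U_v,Y}$ monotonically on $\partial\mathcal C$. If they agree there, they can be made to agree on $\mathcal C$. No site of $\partial\mathcal C$ is weak, so
$$
I_v(U_v;Y)\le\sum_{w\in\partial\mathcal C}I_w(U_v;Y)\le\sum_{w\in\partial\mathcal C}I_w(\Lambda_R(w);Y)\le CR^dt\log N .
$$
In both cases $I_v(U_v;Y)=o((\log N)^{-d})$ and $|U_v|\le CR^{2d}\log N$.

Let $\psi(T)$ be the maximum over $v$ of the probability that the chains started from all plus and all minus differ at $v$ at time $T$. Freezing their spins outside $U_v$ at the initial values can only increase this probability. By Lemma 6 there is a time
$$
T_0\le\exp\{CR^{2d}(\log N)^{1-1/d}\}
$$
for which $\psi(T_0)\le\max_vI_v(U_v;Y)+2/N\le1/(4|\Lambda_L|)$.

*The recursion.* We claim that
$$
\psi(2T)\le|\Lambda_L|\,\psi(T)^2+CN^{-3}.\tag{8}
$$
Put $\Lambda=\Lambda_L(v)$. The two extreme chains differ somewhere in $\Lambda$ at time $T$ with probability at most $|\Lambda|\psi(T)$. Given the past, they differ at $v$ at time $2T$ with probability at most $\psi(T)$. This gives the first term.

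If instead they agree on $\Lambda$ at time $T$, they also agree there with a stationary chain run in the same coupling. Start two further chains on $\Lambda$ from the state of the stationary chain at time $T$, one with plus and one with minus boundary. On the event of agreement, these enclose the extreme chains from then on.

The unconditional law of their initial state lies stochastically between $\mu^-_{\Lambda,Y}$ and $\mu^+_{\Lambda,Y}$. By monotonicity, so does the law of each at all later times. They therefore differ at $v$ with probability at most $I_v(\Lambda;Y)\le CN^{-3}$. This proves (8).

Set $z_j=2|\Lambda_L|\psi(2^jT_0)$. Then $z_0\le1/2$ and $z_{j+1}\le\max(z_j^2,\,C|\Lambda_L|N^{-3})$. By induction,
$$
z_j\le\max\big(2^{-2^j},\,C|\Lambda_L|N^{-3}\big).
$$
Taking the first $j$ with $2^j\ge2\log_2N$ gives $\psi(2^jT_0)\le N^{-2}$ for large $N$. A union bound over the sites finishes the proof. ∎

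## Appendix D: Simulation From the Joint Posterior

To apply Theorem 3 we must locate the posterior mass. Consistent estimation from noisy Gibbs fields goes back to Frigessi and Piccioni (1990) and Comets and Gidas (1992). We need only a crude confidence set, but with very small error probability, and we construct one directly. Constants may now also depend on $B$.

Let $\mathcal N$ be the set of neighbours of the origin, and fix $e\in\mathcal N$. Call $\{0\}\cup\mathcal N$ the *star*, and let $W$ be the set of sites at graph distance two from the origin. Write $y_A=\prod_{u\in A}y_u$, and expand
$$
\tanh\Big(\beta\sum_{u\in\mathcal N}x_u\Big)=\sum_{A\subset\mathcal N}a_A(\beta)\,x_A .
$$
The coefficient $a=a_{\{e\}}$ equals $\mathbb E[s\tanh(\beta s)]/(2d)$, where $s$ is a sum of $2d$ independent fair signs. So $a(0)=0$ and $a'\ge c$ on $[0,B]$.

For $D\in\{\emptyset,\{e\}\}$ define
$$
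F_{\theta,D}(y)=\eta^{2d-1-|D|}y_0y_D-\sum_{A\subset\mathcal N}a_A(\beta)\,\eta^{2d-|A\triangle D|}\,y_{A\triangle D},\qquad H(y)=\frac{y_0}{2d}\sum_{u\in\mathcal N}y_u .
$$
A bar denotes the average over all translates of the configuration. Put $t=N^{-1/3}$ and, for $z>0$,
$$
\widehat\Theta_z=\Big\{\theta\in\Theta:\ \eta^2\ge\overline{H(Y)}-z,\quad\big|\overline{F_{\theta,D}(Y)\,Y_E}\big|\le z\ \text{ for both }D\text{ and all }E\subset W\Big\}.
$$

**Lemma 7.** *Uniformly in $\theta\in\Theta$, we have $\mathbb P_\theta(\theta\notin\widehat\Theta_t)\le Ce^{-cN^{1/3}}$. Under $\theta_0\in(0,B]^2$, with probability tending to one, every point of $\widehat\Theta_{2t}$ is within $Ct$ of $\theta_0$.*

*Proof.* Suppose that a bounded function $G$ of $(X,Y)$ on the star and $W$ has mean zero given $X$ outside the star. Then
$$
\mathbb P(|\overline G|>t)\le Ce^{-cN^{1/3}}.\tag{9}
$$
To see this, split the torus into boundedly many classes of sites at mutual distance at least six. Given $X$ outside the stars centred in one class, the terms of that class are independent and centred. Hoeffding's inequality applies to each class.

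Under $\theta$,
$$
\mathbb E[F_{\theta,D}(Y)Y_E|X]=\eta^{2d+|E|}X_DX_E\Big\{X_0-\tanh\Big(\beta\sum_{u\in\mathcal N}X_u\Big)\Big\}.
$$
So (9) applies to $F_{\theta,D}(Y)Y_E$. It also applies to $H(Y)-\eta^2H(X)$, and $H\le1$. This proves the first assertion.

Now work under $\theta_0$. Let $\pi(\zeta)$ be the frequency in $X$ of the pattern $\zeta\in\{\pm1\}^W$. Each pattern has conditional probability bounded below given all other spins. Hoeffding's inequality on the largest class therefore gives $\min_\zeta\pi(\zeta)\ge c$ with probability tending to one.

Let $\mathbb E^\zeta$ denote expectation given $X_W=\zeta$. Apply (9) to a finite basis of functions. With probability tending to one, for all functions $G$ on the star and all $E\subset W$,
$$
\overline{G(Y)Y_E}=\eta_0^{|E|}\sum_\zeta\pi(\zeta)\,\zeta_E\,\mathbb E^\zeta G(Y)+O(t\|G\|_\infty).\tag{10}
$$
Writing $s=\sum_{u\in\mathcal N}X_u$, we have $\mathbb E^\zeta H(Y)=\eta_0^2\,\mathbb E^\zeta[s\tanh(\beta_0s)]/(2d)>0$. Hence $\overline{H(Y)}\ge c$, and $\eta\ge c$ throughout $\widehat\Theta_{2t}$.

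Next, the map $G\mapsto(\mathbb E^\zeta G(Y))_\zeta$ is injective on functions of $(y_u)_{u\in\mathcal N}$. Indeed, for $u\in\mathcal N$, the site $2u\in W$ is adjacent to $u$ and to no other site of the star. If we vary $\zeta$ only at these sites, the law of $(X_u)_{u\in\mathcal N}$ is proportional to a fixed positive function times $\prod_ue^{\beta_0\zeta_{2u}x_u}$. These products form a basis because $\beta_0>0$. The noise operator is invertible because $\eta_0>0$.

Fourier inversion in (10) now shows that, for all such $G$ and large $N$,
$$
\max_{E\subset W}\big|\overline{G(Y)Y_E}\big|\ge c\|G\|_\infty.\tag{11}
$$

Let $\theta\in\widehat\Theta_{2t}$. By the first assertion we may assume that $\theta_0\in\widehat\Theta_t$. The function
$$
G_D=F_{\theta,D}-(\eta/\eta_0)^{2d-1-|D|}F_{\theta_0,D}
$$
does not involve $y_0$, so (11) gives $\|G_D\|_\infty\le Ct$. The coefficient of $y_e$ in $G_\emptyset$ and the constant term of $G_{\{e\}}$ are respectively
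$$
\eta^{2d-1}\{a(\beta_0)-a(\beta)\}\qquad\text{and}\qquad\eta^{2d-2}\{\eta_0^2a(\beta_0)-\eta^2a(\beta)\}.
$$
Both are $O(t)$. The first gives $|\beta-\beta_0|\le Ct$, and the second then gives $|h-h_0|\le Ct$. ∎

*Proof of Theorem 4.* The function $\log p(y|\theta)$ is $CN$-Lipschitz on $\Theta$, so
$$
\int_\Theta\frac{p(Y|\theta)}{p(Y|\theta_0)}\,d\theta\ge cN^{-2}.
$$
On the other hand, Lemma 7 gives
$$
\mathbb E_{\theta_0}\int_{\Theta\setminus\widehat\Theta_t}\frac{p(Y|\theta)}{p(Y|\theta_0)}\,d\theta=\int_\Theta\mathbb P_\theta(\theta\notin\widehat\Theta_t)\,d\theta\le Ce^{-cN^{1/3}}.
$$
With probability tending to one, the posterior mass outside $\widehat\Theta_t$ is therefore at most $N^{-2}$. We assume this, together with $\theta_0\in\widehat\Theta_t$ and the conclusions of Lemma 7 and Theorem 3. The algorithm has four steps.

1. Search a grid of mesh $B/N$ for a point $\hat\theta\in\widehat\Theta_{2t}$. One exists, since the constraints are Lipschitz in $\theta$. (On data for which none exists, return an arbitrary output.)

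2. Divide $\Theta$ into squares of side $B/N^3$, and keep those within $\ell_\infty$-distance $N^{-1/4}$ of $\hat\theta$. They cover $\widehat\Theta_t$, and Theorem 3 applies throughout them. In particular, $N$ sweeps give a draw from $p(x|\theta,Y)$ with error smaller than any power of $1/N$.

3. Estimate the likelihood at the centre of each kept square, up to a common factor, using
$$
p(Y|\theta)=\frac{Z(\theta,Y)}{Z(\beta)(2\cosh h)^N},\qquad Z(\theta,Y)=\sum_x\exp\Big\{\beta S(x)+h\sum_vx_vY_v\Big\}.
$$
Jerrum and Sinclair (1993) give a fully polynomial randomised approximation scheme for $Z(\beta)$, which we run to relative error $N^{-2}$. For adjacent centres, $Z(\theta',Y)/Z(\theta,Y)$ is the mean under $p(x|\theta,Y)$ of a variable with values in $[1/2,2]$. We estimate it to within $N^{-5}$ from $N^{11}$ independent runs. Multiplying these ratios along paths of at most $2N^3$ steps gives relative error $O(N^{-2})$. There are at most $N^6$ centres, so the total failure probability can be made $O(N^{-2})$ at polynomial cost.

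4. Choose a square with probability proportional to its estimate. Draw $\theta$ uniformly from it, and draw $x$ using $N$ sweeps of the Gibbs sampler.

Within a square the likelihood varies by a factor $1+O(N^{-2})$. The total variation error is thus $O(N^{-2})$, which is below $1/N$ for large $N$. ∎
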